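# The Limits of the Hardest Rectangular Subproblem

Claude

*Autonomous unpublished manuscript*

Suppose the mean of a Gaussian shift lies in a known compact convex set. Donoho, Liu and MacGibbon showed that if the set is orthosymmetric and quadratically convex, its hardest inscribed rectangle is, within a constant factor, as difficult as the whole set. We determine how much this heuristic can lose on other convex sets, allowing rectangles of any center and orientation.

In $\mathbf R^n$, the largest ratio of the minimax risk to the difficulty of the hardest rectangle has order $\sqrt n$. An intersection of two cubes attains it. Under orthosymmetry the order is $\sqrt{\log n}$. For the minimax affine risk the order is $\sqrt n$ under central symmetry, and $n^{2/3}(\log n)^{-1/3}$ in general. The heuristic survives all linear distortions of the cube with singular values in $[1,1+\varepsilon]$, $\varepsilon\le1$, exactly when $\varepsilon=O(n^{-1/2})$.

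In $l_2$, if the minimax risk has order $\sigma^{2r}$ with $0<r<1$, rectangles give a lower bound of order at least $\sigma^{2/(2-r)}$. For some sets they give no more.

**Key Words and Phrases:** Hardest rectangular subproblems, inscribed cubes, minimax affine risk, Gelfand, Kolmogorov and Bernstein n-widths.

## 1. Introduction

Donoho, Liu and MacGibbon (1988), hereafter DLM, bounded minimax risks from below by inscribing a rectangle in the parameter set. The problem on a rectangle splits into one-dimensional problems, so its risk is easy to compute. They proved that the best such bound is sharp within a constant on orthosymmetric, quadratically convex sets. On weighted $l_p$-bodies with polynomially growing weights it is sharp within $O(|\log\sigma|^2)$. For the bodies with $p\le2$ they concluded that inner (Bernstein) widths govern the difficulty of estimation.

How far does this extend? For orthosymmetric convex sets in $\mathbf R^n$, the oracle inequality of Donoho and Johnstone (1994a) limits the loss to $O(\log n)$. Javanmard and Zhang (2012) found rectangles too restrictive for their treatment of polytopes, and introduced a volumetric bound that is always at least as good, up to constants. Neykov (2022) characterized the minimax risk of a general convex set by local entropy. These results leave open how much an inscribed rectangle can miss.

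We answer that question up to absolute constants. Write $R_N$ for the minimax risk, $R_L$ for the minimax affine risk, and $H$ for the difficulty of the hardest rectangle.

**Table 1.** *Order of the largest ratio over compact convex sets in $\mathbf R^n$, $n\ge2$*

| Class of sets | $R_N/H$ | $R_L/H$ |
|---|---|---|
| Orthosymmetric, quadratically convex (DLM) | $1$ | $1$ |
| Orthosymmetric | $\sqrt{\log n}$ | $\sqrt n$ |
| Centrally symmetric | $\sqrt n$ | $\sqrt n$ |
| Arbitrary | $\sqrt n$ | $n^{2/3}(\log n)^{-1/3}$ |

The two entries $\sqrt n$ in the last column follow quickly from known inequalities between widths. The other four entries below the first row appear to be new.

The upper bounds come from inequalities that do not involve the ambient dimension. At unit noise level, every compact convex set with $H\ge1$ satisfies
$$R_N\le CH^2,\qquad R_L\le CH^3/\log(e+H).$$
Both are attained. The extremal set for the first is the intersection of two cubes. For the second it is a simplex, stretched along the row space of a compressed sensing matrix.

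The heuristic is also unstable at the cube itself. For any fixed $\varepsilon\in(0,1]$, a linear distortion of relative size $\varepsilon$ can reduce $H$ from $n$ to order $(n^2\log n)^{1/3}$, and no further, while the minimax risk stays of order $n$.

Finally, the loss affects rates of convergence. We give two sets in $l_2$ whose Kolmogorov widths have the same order, whose inscribed cubes have the same order of size, and whose minimax rates differ by a power of $\sigma$.

All these results concern rectangles contained in the parameter set. They do not restrict Assouad's lemma applied to other configurations of points, or product priors that put only most of their mass on the set.

## 2. The Problem

We observe $y=\theta+\sigma z$, where $z$ has independent standard normal coordinates. The mean $\theta$ lies in a compact convex set $\Theta$ in $\mathbf R^n$ or $l_2$, with more than one point. The loss is $\|\hat\theta-\theta\|^2$. Let $R_N(\sigma;\Theta)$ be the minimax risk and $R_L(\sigma;\Theta)$ the minimax risk among affine estimates.

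A *rectangle* is a set $\{\theta_0+\sum_l t_lu_l:|t_l|\le\tau_l\}$, where $(u_l)$ is any finite orthonormal system. If there are $m$ half-sides, all equal to $\rho$, it is an *$m$-cube of radius $\rho$*. Put
$$H(\sigma;\Theta)=\sup\sum_l\min(\tau_l^2,\sigma^2),\tag{2.1}$$
the supremum being over rectangles in $\Theta$. By DLM, Theorem 8, the sum is within an absolute factor, about 2.22, of the minimax risk of the rectangle. Thus $H$ measures the hardest rectangular subproblem, and $H\le CR_N$.

Each of $R_N,R_L,H$ satisfies $X(\sigma;\Theta)=\sigma^2X(1;\Theta/\sigma)$. We take $\sigma=1$ unless $\sigma$ is displayed. The letters $c,C$ denote positive absolute constants, and $Q_n=[-1,1]^n$.

Let $S=\Theta-\Theta$. Its Gelfand and Kolmogorov widths are
$$g_k=\inf_{\operatorname{codim}E\le k}\ \max_{x\in S\cap E}\|x\|,\qquad d_k=\inf_{\dim V\le k}\ \max_{x\in S}\operatorname{dist}(x,V).$$
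Taking $E=V^\perp$ shows that $g_k\le d_k$. The estimate $\theta_0+P_V(y-\theta_0)$, with $\theta_0\in\Theta$, shows that
$$R_L(\sigma;\Theta)\le d_k^2+k\sigma^2.\tag{2.2}$$

We use two standard lower bounds. If a prior on $\Theta$ has covariance eigenvalues $\lambda_i$, the Bayes risk of the best affine estimate gives
$$R_L\ge\sum_i\lambda_i/(1+\lambda_i).\tag{2.3}$$
If $\Theta\subset\mathbf R^n$ has volume at least $v^n$ and lies in the centered ball of radius $\rho\sqrt n$, then
$$R_N\ge\frac{nv^2}{2\pi e(1+\rho^2)}.\tag{2.4}$$
The appendix recalls the proof of (2.4).

We also need the theorem of Kashin (1977) and Garnaev and Gluskin (1984); see Foucart et al. (2010, Theorem 1.1). For $1\le k<M$ put
$$\gamma(k,M)=\min\{1,(\log(eM/k)/k)^{1/2}\}.$$

* **(G1)** Every subspace of $\mathbf R^M$ of codimension at most $k$ contains an $a\ne0$ with $\|a\|\ge c\gamma(k,M)\|a\|_1$.
* **(G2)** On some subspace of codimension at most $k$, every $a$ satisfies $\|a\|\le C\gamma(k,M)\|a\|_1$.

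## 3. A Square-Root Law

The Gelfand widths bound $H$ from below and $R_N$ from above. The first bound uses a greedy selection familiar from comparisons of widths; see Krieg, Novak and Ullrich (2025).

**Lemma 1.** *For every $m\ge1$, $\Theta$ contains an $m$-cube of radius $g_{m-1}/(2m)$.*

**Proof.** Choose $v_1,\dots,v_m\in S$ in turn, each orthogonal to its predecessors and of length at least $g_{m-1}$. Write $v_l=a_l-b_l$ with $a_l,b_l\in\Theta$. By convexity, $\Theta$ contains the Minkowski average of the segments $[a_l,b_l]$. This is a rectangle with half-sides $\|v_l\|/(2m)$. □

**Lemma 2.** *For every $k\ge1$, $R_N(\sigma;\Theta)\le C(g_k^2+k\sigma^2)$.*

The proof is in the appendix. It combines a local form of the entropy estimate of Carl (1981) with the net estimates of Le Cam (1973) and Birgé (1983).

**Theorem 3.** *Every compact convex $\Theta$ satisfies $R_N\le C(H+H^2)$.*

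**Proof.** Let $k=\lfloor H\rfloor$. Since $k+1>H$, the $(k+1)$-cube of Lemma 1 has radius less than 1. Its difficulty is therefore $g_k^2/(4(k+1))$, and
$$g_k^2\le4(k+1)H.\tag{3.1}$$
If $H<1$, a constant estimate has risk at most $g_0^2\le4H$. If $H\ge1$, apply Lemma 2. □

## 4. The Intersection of Two Cubes

By Kashin's theorem (see Ball, 1997, Lecture 4), there is for every $n$ an orthogonal matrix $U$ with
$$\|x\|_1+\|U^Tx\|_1\ge c\sqrt n\,\|x\|\qquad(x\in\mathbf R^n).\tag{4.1}$$
Let $K_n=Q_n\cap UQ_n$. This describes a signal whose coefficients are bounded in each of two orthonormal bases.

**Theorem 4.** *For $K_n$ we have $R_N\ge n/(2\pi e)$ and $H\le C\sqrt n$. Moreover, if $K_n$ contains $\{\theta_0+\sum_lt_lv_l:|t_l|\le1\}$, with the $v_l$ not necessarily orthogonal, then*
$$\sum_l\|v_l\|\le C\sqrt n.\tag{4.2}$$

**Proof.** The map $\theta\mapsto(\theta,U^T\theta)$ multiplies lengths by $\sqrt2$ and takes $K_n$ onto an $n$-dimensional central section of $Q_{2n}$. Every such section has volume at least $2^n$ (Vaaler, 1979). Hence (2.4) applies with $v=\sqrt2$ and $\rho=1$.

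The set $K_n$ is defined by $2n$ constraints $|\langle\theta,f\rangle|\le1$. Each forces $\sum_l|\langle v_l,f\rangle|\le1$. Adding these inequalities gives
$$\sum_l\big(\|v_l\|_1+\|U^Tv_l\|_1\big)\le2n,$$
and (4.1) yields (4.2). Since $\min(\tau^2,1)\le\tau$, the bound on $H$ follows. □

**Remarks.**

1. Skew edges do not help here. On a set with edges $v_l$ as above, least squares has risk at most $E\sup_\theta\langle z,\theta\rangle\le\sum_l\|v_l\|\le C\sqrt n$.

2. There is an explicit example with a smaller gap. If $U$ is a normalized Hadamard matrix, then $\|x\|^2\le\|x\|_1\|x\|_\infty\le n^{-1/2}\|x\|_1\|U^Tx\|_1$. The same proof gives $H\le n^{3/4}$, with the same lower bound on $R_N$.

3. A polynomial gap also occurs for the $d\times d$ matrices of spectral norm at most $\sqrt d$. For sign vectors $x,x'$, edges $V_l$ must satisfy $\sum_l|x^TV_lx'|\le d^{3/2}$. Averaging over the signs with Khintchine's inequality gives $H\le Cd^{3/2}$. On the other hand, the set contains $Z/4$ with probability at least $1/2$, where $Z$ is a standard Gaussian matrix. Its volume is thus at least $c^{d^2}$, and (2.4) gives $R_N\ge cd^2$. Averaging constraints in this way goes back to work on absolutely summing operators, such as Gordon and Lewis (1974).

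## 5. Linear Estimates

DLM's Theorem 7 identifies the minimax linear risk with that of the hardest rectangle. We now find what is left of that identity for general convex sets. Here central symmetry changes the exponent.

**Lemma 5.** *For every $M\ge1$ there are $x_1,\dots,x_M\in S$ such that $\|\sum a_ix_i\|\ge\frac14d_{8M}\|a\|$ for all $a\in\mathbf R^M$.*

This is a consequence of restricted invertibility, proved in the appendix. Javanmard and Zhang (2012) use a similar selection.

**Theorem 6.** *Every compact convex $\Theta$ satisfies*
$$R_L\le C\Big(H+\frac{H^3}{\log(e+H)}\Big).\tag{5.1}$$
*If $\Theta$ is centrally symmetric, then*
$$R_L\le C(H+H^2).\tag{5.2}$$

Known comparisons of Kolmogorov and Bernstein widths (Pukhov, 1979; Ullrich, 2026, Theorem 7) imply (5.2), and (5.1) without the logarithm.

**Proof.** The case $H<1$ was settled in the proof of Theorem 3. Let $k=\lfloor H\rfloor\ge1$, so that $g_k\le4k$ by (3.1).

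Apply Lemma 5 with $M=2k^2$. If $E$ has codimension at most $k$, so does $\{a:\sum a_ix_i\in E\}$. Also $\sum a_ix_i\in S$ whenever $\|a\|_1\le1$. Hence (G1) gives
$$g_k\ge c\,(\log(ek)/k)^{1/2}\,d_{16k^2}.$$
By (2.2),
$$R_L\le16k^2+Ck^3/\log(ek).$$
Since $\log(ek)\le k$, this proves (5.1).

If $\Theta=-\Theta$, then $S=2\Theta$. Apply Lemma 5 with $M=k+1$. The set $\Theta$ contains $\frac12\sum a_ix_i$ whenever $\|a\|\le M^{-1/2}$. It therefore contains an $M$-dimensional ball of radius $d_{8M}/(8\sqrt M)$, and so an $M$-cube of radius $d_{8M}/(8M)$. As $M>H$, this radius is less than 1. Now (2.2) gives $R_L\le64M^2+8M$. □

Both the exponent and the logarithm in (5.1) are correct.

**Theorem 7.** *For every $n\ge2$ there is a simplex in $\mathbf R^n$ with*
$$R_L\ge n/4,\qquad H\le C(n\log n)^{1/3}.$$

**Proof.** The idea is to stretch a few directions of the standard simplex. Few orthogonal edges can lie close to those directions. An edge that avoids them has a large $l_1$ norm, and the simplex limits the sum of these norms.

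Put $j=\lceil(n\log n)^{1/3}\rceil$. We may suppose that $j<n$; for the finitely many other $n$, take $T=I$ below and use $H\le n$. By (G2) there is a subspace $E$ of codimension at most $j$ on which $\|a\|\le\gamma\|a\|_1$, where $\gamma=C(\log(en)/j)^{1/2}$. Let $\Pi$ project on $E$, let $P=I-\Pi$, and define
$$\Lambda=\max(1,2\gamma\sqrt n),\qquad T=\Pi+\Lambda P,\qquad \Theta=\operatorname{conv}\{0,\sqrt n\,Te_1,\dots,\sqrt n\,Te_n\}.$$
The uniform prior on the nonzero vertices has covariance $T(I-\mathbf 1\mathbf 1^T/n)T$. Since $T\succeq I$, this matrix has $n-1$ eigenvalues of at least 1. By (2.3), $R_L\ge(n-1)/2\ge n/4$.

Now take a rectangle in $\Theta$. Write its center as $\sqrt n\,Tb$ and its edges as $\tau_lu_l=\sqrt n\,Ta_l$. All the vectors $b+\sum_l\pm a_l$ have nonnegative coordinates, so $\sum_l|a_{li}|\le b_i$. As $\sum b_i\le1$,
$$\sum_l\|a_l\|_1\le1.\tag{5.3}$$

By orthonormality, $\sum_l\|Pu_l\|^2\le j$. Thus all but at most $2j$ of the edges satisfy $\|Pu_l\|\le\|\Pi u_l\|$. For such an edge, $\Lambda\|Pa_l\|\le\|\Pi a_l\|$ and $\tau_l\le\sqrt{2n}\,\|\Pi a_l\|$. Moreover,
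$$\|\Pi a_l\|\le\gamma\|\Pi a_l\|_1\le\gamma\|a_l\|_1+\gamma\sqrt n\,\|Pa_l\|\le\gamma\|a_l\|_1+\tfrac12\|\Pi a_l\|.$$
Hence $\tau_l\le2\gamma\sqrt{2n}\,\|a_l\|_1$. With (5.3),
$$\sum_l\min(\tau_l^2,1)\le2j+2\gamma\sqrt{2n}\le C(n\log n)^{1/3}.\qquad\square$$

## 6. Orthosymmetric Sets

Suppose that $\Theta$ is invariant under changes of sign of the coordinates. By convexity it is then also closed under shrinking any coordinate toward zero. The rectangles parallel to the axes, which are the ones used by DLM, give
$$H_0=\sup_{\theta\in\Theta}\sum_i\min(\theta_i^2,1)\le H.$$

**Theorem 8.** *Let $\Theta$ be compact, convex and orthosymmetric. Let $\nu$ be the number of coordinates $i$ with $\sup_\Theta|\theta_i|>1$. Then*
$$R_N\le CH_0\sqrt{\log(e+\nu)}.$$

**Proof.** If $H_0<1$, the estimate zero has maximum risk $H_0$. Otherwise put $h=\lfloor H_0\rfloor+1\le2H_0$. We show that, apart from fewer than $h$ coordinates, the large entries of every $\theta$ decay as in a weak $l_1$ ball.

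Call a set $J$ of coordinates *heavy* if $1\le|J|\le h$ and $(2h/|J|)\mathbf 1_J\in\Theta$. Suppose some disjoint heavy sets have total size at least $h$. Then a subfamily has total size $s\in[h,2h)$. Average its vectors with weights $|J|/s$. The result lies in $\Theta$ and has $s>H_0$ entries equal to $2h/s>1$, which is impossible.

Hence a maximal disjoint family of heavy sets has a union $I$ with $|I|<h$. Given $\theta\in\Theta$, let $\theta^*_s$ be the $s$-th largest of the $|\theta_i|$, $i\notin I$. Maximality gives $\theta_s^*<2h/s$ for $s\le h$. Fewer than $h$ entries have modulus at least 1, and the squares of the others sum to at most $H_0$. So for $\mu\ge1$,
$$\sum_{i\notin I}\min(\theta_i^2,\mu^2)\le H_0+\int_0^\infty\min(4h^2/s^2,\mu^2)\,ds=H_0+4h\mu.\tag{6.1}$$

Estimate $\theta_i$ by $y_i$ on $I$. On the rest of the $\nu$ coordinates in the statement, use soft thresholding at $\lambda=(2\log(e+\nu))^{1/2}$. Elsewhere use zero. Soft thresholding has risk at most $e^{-\lambda^2/2}+\min(\theta_i^2,1+\lambda^2)$ (Donoho and Johnstone, 1994a). By (6.1), the total risk is at most
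$$h+1+H_0+4h\sqrt{1+\lambda^2}.\qquad\square$$

For sharpness we must also control tilted rectangles in an $l_1$-body $\{\sum a_i|\theta_i|\le1\}$. By symmetry such a rectangle may be centered at zero. Put $t_l=\min(\tau_l,\sigma)$ and $w_i=\sum_lt_l^2u_{li}^2\le\sigma^2$. Khintchine's inequality, applied to the points $\sum\pm t_lu_l$, gives $\sum a_i\sqrt{w_i}\le\sqrt2$. Therefore
$$\sum_ia_iw_i\le\sqrt2\,\sigma.\tag{6.2}$$

In particular, the $l_1$ ball of radius $\sqrt n$ in $\mathbf R^n$ has $H\le\sqrt{2n}$. The uniform prior on its vertices and (2.3) give $R_L\ge n/2$. By Donoho and Johnstone (1994b), its minimax risk has order $\sqrt{n\log n}$.

**Corollary.** *The entries of Table 1 are correct up to absolute constants.*

**Proof.** We always have $R_N\le R_L\le n$. Theorem 3 gives $R_N/H\le\min\{n/H,\,C(1+H)\}\le C\sqrt n$, and (5.2) gives the same for $R_L/H$ under central symmetry. For (5.1), separate the cases $H\le(n\log n)^{1/3}$ and $H>(n\log n)^{1/3}$. Theorem 8 gives the remaining upper bound. The lower bounds come from the $l_1$ ball and Theorems 4 and 7. □

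**Remark.** Consider the $l_p$-bodies of DLM's Theorem 12, with $p\ge1$ and weights $a_i\ge ci^{pq}$, $i\ge1$. At noise level $\sigma$ they have $\nu=O(\sigma^{-1/q})$. So the factor $O(|\log\sigma|^2)$ there improves to $O(|\log\sigma|^{1/2})$.

For $p=1$ this is best possible. Take $N_k=2^{2^k}$ and $a_i=N_k^q$ for $N_{k-1}<i\le N_k$. At $\sigma=N_k^{-q-1/2}$, in units of $\sigma^2$, we have $H_0\le2\sqrt{N_k}$. The $k$-th block alone gives $R_N\ge c\sqrt{N_k\log N_k}$.

## 7. Perturbed Cubes

Now let $\Theta=TQ_n$. This is regression with design matrix $T$, bounded coefficients and prediction loss. If the singular values of $T$ lie in $[1,2]$, then (2.4) gives $cn\le R_N\le n$. The set is a skew box, so any loss here is due to the requirement of right angles.

**Theorem 9.** *Let $n\ge2$ and $0<\varepsilon\le1$.*

*(a) If all singular values of $T$ are at least 1, then $H\ge c(n^2\log n)^{1/3}$.*

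*(b) If they lie in $[1,1+\varepsilon]$, then $H\ge c\min\{n,(n/\varepsilon)^{2/3}\}$.*

*(c) If $\varepsilon^2n\ge1$, there is a $T$ with singular values in $[1,1+\varepsilon]$ for which*
$$H\le C\Big(\frac{n^2\log(e\varepsilon^2n)}{\varepsilon^2}\Big)^{1/3}.$$

**Corollary.** *Consider the largest value of $R_N/H$ over all $T$ with singular values in $[1,1+\varepsilon]$. For fixed $\varepsilon\in(0,1]$ it has order $(n/\log n)^{1/3}$, with constants depending on $\varepsilon$. For $\varepsilon=\varepsilon_n\le1$ it is bounded if and only if $\varepsilon_n=O(n^{-1/2})$.*

When $\varepsilon\to0$ and $\varepsilon^2n\to\infty$, parts (b) and (c) differ by the cube root of a logarithm. We have not closed that gap.

Put $G=T^TT$. By symmetry, an inscribed cube may be centered at zero. So $TQ_n$ contains an $m$-cube of radius 1 exactly when some $n\times m$ matrix $A$ satisfies
$$A^TGA=I_m,\qquad\sum_l|A_{il}|\le1\ \text{ for every }i.\tag{7.1}$$
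The first condition imposes about $m^2/2$ equations. The second limits the number of essentially different matrices $A$. Part (c) compares these two counts. Parts (b) and (c) are proved in the appendix.

**Proof of (a).** Since $H\ge1$, we may take $n$ large. Let $m=\lfloor c_0(n^2\log n)^{1/3}\rfloor$, with $c_0$ small. We choose unit vectors $a_1,\dots,a_m$ in turn. Call $\sum_l|a_{li}|$, summed over the vectors chosen so far, the *load* of coordinate $i$.

Suppose at least $n/2$ coordinates have load less than 1. By (G1), some unit vector supported on those coordinates is $G$-orthogonal to the earlier vectors and has $l_1$ norm at most $C\sqrt{m/\log n}$. Take it as the next vector. The total load never exceeds $Cm^{3/2}/\sqrt{\log n}\le n/2$, so the supposition persists.

No load ever exceeds 2. Thus $TQ_n$ contains the rectangle with orthogonal edges $Ta_l/2$, each of length at least $1/2$. This gives $H\ge m/4$. □

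## 8. Rates of Convergence and N-widths

We now fix a set in $l_2$ and let $\sigma\to0$. Let $0<r<1$, and define $\alpha>0$ by $r=2\alpha/(2\alpha+1)$. Constants in this section may depend on $r$ and on the set.

**Theorem 10.** *(a) If $\Theta$ is compact and convex, and $R_N(\sigma)\ge c\sigma^{2r}$ for all small $\sigma$, then $H(\sigma)\ge c'\sigma^{2/(2-r)}$ for all small $\sigma$.*

*(b) There is a compact set $\Theta$, the intersection of two infinite-dimensional hyperrectangles centered at zero, for which*
$$R_N(\sigma)\asymp R_L(\sigma)\asymp\sigma^{2r},\qquad H(\sigma)\asymp\sigma^{2/(2-r)}.$$

For example, when the minimax risk has order $(\sigma^2)^{2/3}$, the hardest rectangle may give only $(\sigma^2)^{3/4}$.

**Proof.** (a) For large $k$, choose $\sigma$ in Lemma 2 so that $Ck\sigma^2=c\sigma^{2r}/2$. It follows that $g_k\ge ck^{-\alpha}$. By Lemma 1, $\Theta$ contains $m$-cubes of radius $cm^{-\alpha-1}$ for all large $m$. Taking $m\asymp\sigma^{-1/(\alpha+1)}$ gives
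$$H(\sigma)\ge c\sigma^{2-1/(\alpha+1)}=c\sigma^{2/(2-r)}.$$

(b) Split the coordinates into blocks of sizes $n_k=2^k$, $k\ge0$. Put
$$\Theta=\prod_k\rho_kK_{n_k},\qquad\rho_k=n_k^{-\alpha-1/2}.$$
This is the intersection of $\prod\rho_kQ_{n_k}$ with a blockwise rotation of the same hyperrectangle. Projection on the initial blocks gives $d_N\le CN^{-\alpha}$, so $R_L\le C\sigma^{2r}$ by (2.2). For the last $k$ with $\rho_k\ge\sigma$, the set $\Theta$ contains $\sigma K_{n_k}$. Theorem 4 then gives $R_N\ge cn_k\sigma^2\ge c\sigma^{2r}$.

Take any rectangle in $\Theta$; its edges may mix the blocks. Let $P_k$ project on block $k$. Applying (4.2) to the projected rectangle gives
$$\sum_l\tau_l\|P_ku_l\|\le Cn_k^{-\alpha}.$$
Let $P$ project on some initial blocks, of total dimension $N$. Summing over the other blocks,
$$\sum_l\tau_l\|(I-P)u_l\|\le CN^{-\alpha}.$$
At most $2N$ of the $u_l$ have $\|Pu_l\|^2>1/2$. Hence
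$$\text{after at most }2N\text{ edges are removed,}\qquad\sum\tau_l\le CN^{-\alpha}.\tag{8.1}$$
It follows that $H(\sigma)\le2N\sigma^2+C\sigma N^{-\alpha}$. Take $N\asymp\sigma^{-1/(\alpha+1)}$. Part (a) supplies the matching lower bound. □

**Remark.** For the set in (b), the proof shows that $d_m\asymp m^{-\alpha}$. With (8.1), it also shows that the largest inscribed $m$-cube has radius of order $m^{-\alpha-1}$.

The $l_1$-body $\{\sum_{i\ge1}i^\alpha|\theta_i|\le1\}$ has Kolmogorov widths of the same order. Its largest $m$-cubes also have radius of order $m^{-\alpha-1}$. Indeed, a coordinate cube attains this, and (6.2), with $\sigma$ equal to the radius, shows that tilted cubes do no better. Yet by DLM, sections 9 and 10, its minimax risk is $\sigma^{2/(2-r)}$ up to logarithmic factors.

Thus the orders of the Kolmogorov widths and the inner cube widths, even taken together, do not determine the minimax rate of a centrally symmetric convex set.

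## 9. Appendix

**Proof of (2.4).** Let $\theta$ be uniform on $\Theta$, with Bayes risk $B$. Its differential entropy is at least $n\log v$. Its mutual information with $y$ is at most $\frac n2\log(1+\rho^2)$. Its conditional entropy given $y$ is at most $\frac n2\log(2\pi eB/n)$. The first quantity is the sum of the other two. □

**Proof of Lemma 2.** Put $\delta^2=\max(16g_k^2,32k\sigma^2)$. Choose $E$ of codimension at most $k$ so that $\|x\|\le\delta/3$ on $S\cap E$, and let $P$ project on $E^\perp$. Let $X$ be a maximal subset of $\Theta$ with mutual distances greater than $\delta$. We claim that for $x_0\in X$ and $t\ge1$,
$$\#\{x\in X:\|x-x_0\|\le t\delta\}\le(1+4t)^k.\tag{9.1}$$

Put $S_t=\{w\in S:\|w\|\le t\delta\}$, $D=PS_t$ and $\eta=1/(2t)$. Suppose two of the points counted in (9.1) satisfy $P(x-x')\in\eta D$. Then some $w\in S_t$ has $x-x'-\eta w\in E\cap(1+\eta)S$. This vector has norm at most $\delta/2$, and so does $\eta w$. Hence $\|x-x'\|\le\delta$, and $x=x'$.

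The sets $P(x-x_0)+(\eta/2)D$ are therefore disjoint. They lie in $(1+\eta/2)D$, and $D$ has dimension at most $k$. Comparing volumes in the span of $D$ proves (9.1).

Let $\hat\theta$ maximize $2\langle y,x\rangle-\|x\|^2$ over $X$. Choose $x_0\in X$ within $\delta$ of $\theta$. If $u=\|x-x_0\|\ge4\delta$, then
$$\|\theta-x\|^2-\|\theta-x_0\|^2\ge u^2-2u\delta\ge u^2/2.$$
The Gaussian tail bound gives $\Pr(\hat\theta=x)\le\exp(-u^2/(32\sigma^2))$. Summing over the shells $j\delta\le u<(j+1)\delta$ with (9.1),
$$E\|\hat\theta-x_0\|^2\le16\delta^2+\delta^2\sum_{j\ge4}(j+1)^2\big((4j+5)e^{-j^2}\big)^k\le17\delta^2.$$
The lemma follows from $\|x_0-\theta\|\le\delta$. □

**Proof of Lemma 5.** We use the following case of the restricted invertibility theorem of Bourgain and Tzafriri, in the form of Spielman and Srivastava (2012, Theorem 2). If $\Pi$ is an orthogonal projection of rank $4M$ in $\mathbf R^{8M}$, there is a set of $M$ coordinates such that $\|\Pi a\|^2\ge\|a\|^2/8$ for every $a$ supported on it.

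Suppose $d=d_{8M}>0$. Choose $x_1,\dots,x_{8M}\in S$ to maximize the determinant of their Gram matrix $\Gamma$. Each $x_i$ is then a point of $S$ farthest from the span of the others, so its distance from that span is at least $d$. Equivalently, $(\Gamma^{-1})_{ii}\le d^{-2}$.

Thus $\operatorname{tr}\Gamma^{-1}\le8M/d^2$, and at least $4M$ eigenvalues of $\Gamma$ are at least $d^2/2$. Let $\Pi$ project on $4M$ corresponding eigenvectors. Then $a^T\Gamma a\ge\frac12d^2\|\Pi a\|^2$, and the quoted result completes the proof. □

**Proof of Theorem 9(b).** Let $m=\lfloor\frac1{16}\min\{n,(n/\varepsilon)^{2/3}\}\rfloor$. Since $H\ge1$, we may suppose $m\ge1$. We have $I\preceq G\preceq(1+3\varepsilon)I$.

Take $2m$ disjoint blocks of coordinates, each of size $b=\lfloor n/(2m)\rfloor\ge n/(4m)$. Let $a_l$ have independent random entries $\pm b^{-1/2}$ on block $l$, and zero elsewhere. With $\|\cdot\|_F$ the Frobenius norm,
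$$E\sum_{j\ne l}(a_j^TGa_l)^2\le\|G-I\|_F^2/b^2\le9\varepsilon^2n/b^2.$$
Fix signs achieving this bound. At least $m$ indices $j$ then satisfy $\sum_{l\ne j}(a_j^TGa_l)^2\le144\varepsilon^2m/n$. Keep $m$ such vectors. Rescale each, by a factor in $[1/2,1]$, so that $a_j^TGa_j=1$. Call the resulting matrix $A_0$.

The matrix $M=A_0^TGA_0$ satisfies $M\succeq I/4$, and the rows of $M-I$ have norm at most $12\varepsilon\sqrt{m/n}$. For $t\ge1/4$ we have $|t^{-1/2}-1|\le\frac43|t-1|$. So the rows of $M^{-1/2}-I$ have norm at most $16\varepsilon\sqrt{m/n}$.

Put $A=A_0M^{-1/2}$, so that $A^TGA=I$. Each row of $A_0$ has at most one nonzero entry, of size at most $2\sqrt{m/n}$. Each row of $A$ therefore has $l_1$ norm at most
$$2\sqrt{m/n}\,\big(1+16\varepsilon m/\sqrt n\big)\le\tfrac12+\tfrac12.$$
Thus (7.1) holds, and $H\ge m$. □

**Proof of Theorem 9(c).** We use a random body and a union bound over matrices, in the manner of Gluskin (1981). The matrices are discretized by a form of Maurey's randomized rounding (Pisier, 1981).

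Let $Z$ be a standard Gaussian $n\times n$ matrix, and set
$$W=\tfrac12(Z+Z^T),\qquad G=(1+\varepsilon)I+\frac{\varepsilon W}{4\sqrt n}.$$
The matrix $W$ is standard Gaussian in the space of symmetric matrices with the Frobenius inner product. Since $E\|Z\|_{op}\le2\sqrt n$, the event
$$\mathcal E=\{I\preceq G\preceq(1+2\varepsilon)I\}$$
has probability at least $1/2$. On $\mathcal E$, the singular values of $T=G^{1/2}$ lie in $[1,1+\varepsilon]$.

Let $\kappa\ge128$ and $K\ge16$ be absolute constants, chosen below in that order. Put
$$L=\log(e\varepsilon^2n),\qquad m=\lceil K(n^2L/\varepsilon^2)^{1/3}\rceil,\qquad s=\lceil\kappa n/(\varepsilon^2m)\rceil.$$
If $m>n$, the bound $H\le n$ suffices. So assume $m\le n$. Then $s\le2\kappa n/(\varepsilon^2m)$ and $n/s\le m/\kappa$. Write $\operatorname{off}(\cdot)$ for the off-diagonal part of a matrix.

*Step 1: Rounding.* Fix $G$ in $\mathcal E$, and suppose $A$ satisfies (7.1). Round each entry of $A$, independently and without bias, to an adjacent multiple of $1/s$. Call the result $B=A+\Delta$. Then $E|B_{il}|=|A_{il}|$. The variances $v_{il}$ of the entries are at most $|A_{il}|/s$, so $\sum_lv_{il}\le1/s$. By independence,
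$$E\|\Delta\|_F^2\le n/s\le m/\kappa,$$
$$E\|A^TG\Delta\|_F^2=\sum_{i,l}v_{il}\|A^TGe_i\|^2\le\|GA\|_F^2/s\le3m/s,$$
$$E\|\operatorname{off}(\Delta^TG\Delta)\|_F^2=\sum_{j\ne l}\sum_{i,i'}G_{ii'}^2v_{ij}v_{i'l}\le9n/s^2\le9m/s.$$
Since $A^TGA$ is diagonal, $E\|\operatorname{off}(B^TGB)\|_F^2\le45m/s$. By Markov's inequality, some outcome satisfies $\sum|B_{il}|\le4n$, $\|B-A\|_F^2\le4m/\kappa$, and
$$\|\operatorname{off}(B^TGB)\|_F^2\le\frac{180\,\varepsilon^2m^2}{\kappa n}.\tag{9.2}$$

The singular values of $A$ exceed $1/2$, because $G\preceq3I$. The squared changes in the ordered singular values sum to at most $\|B-A\|_F^2$. Hence at most $64m/\kappa\le m/2$ singular values of $B$ are below $1/4$.

Let $\mathcal B$ be the set of $n\times m$ matrices that have entries in $\mathbf Z/s$, satisfy $\sum|B_{il}|\le4n$, and have at least $m/2$ singular values of at least $1/4$. This set does not depend on $G$. We have shown that, on $\mathcal E$, (7.1) implies (9.2) for some $B\in\mathcal B$.

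*Step 2: Counting.* With $t=4ns$,
$$|\mathcal B|\le2^t\binom{nm+t}{t}\le\big(2e(1+m/(4s))\big)^t.$$
Since $m/s\le\varepsilon^2n$,
$$\log|\mathcal B|\le3tL\le\frac{24\kappa n^2L}{\varepsilon^2m}\le\frac{24\kappa m^2}{K^3}.\tag{9.3}$$

*Step 3: A single matrix.* Fix $B\in\mathcal B$, with singular values $\beta_i$. The covariance of $B^TWB$ has eigenvalues $\beta_i^2\beta_j^2$, $i\le j$. At least $m^2/8$ of them are at least $1/256$. Deleting the diagonal is a projection of corank $m$, and $m\ge16$. By interlacing, at least $q=\lceil m^2/16\rceil$ such eigenvalues remain.

So in a suitable orthonormal basis, the Gaussian vector $\operatorname{off}(B^TGB)$ has $q$ independent coordinates of variance at least $v=\varepsilon^2/(4096n)$. Their joint density is at most $(2\pi v)^{-q/2}$. A ball of radius $R$ in $\mathbf R^q$ has volume at most $(2\pi eR^2/q)^{q/2}$. Therefore (9.2) has probability at most $(C/\kappa)^{q/2}$. Choose $\kappa$ so that this is at most $e^{-m^2/16}$.

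*Step 4: Conclusion.* Choose $K$ so that the right side of (9.3) is at most $m^2/32$. The probability that some $B\in\mathcal B$ satisfies (9.2) is then at most $e^{-m^2/32}<1/2$. Thus, for some $G$ in $\mathcal E$, (7.1) has no solution. For this $G$, the set $TQ_n$ contains no $m$-cube of radius 1.

It remains to pass from cubes to rectangles, by the grouping argument of Javanmard and Zhang (2012). Suppose a rectangle has $\sum\min(\tau_l^2,1)>2m$. We can then form $m$ disjoint groups of edges, each contributing between 1 and 2 to the sum. The vectors $\sum\tau_lu_l$, summed within groups, are orthogonal and have length at least 1. So the rectangle contains an $m$-cube of radius 1. It follows that $H\le2m$. □
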